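# HOW MANY KERNELS CAN A ONE-VS-REST LOGISTIC MODEL HAVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-task multi-kernel (MTMK) account of CLIP splits a $T$-class problem into binary tasks and models each logit as a sum of $d$ functions from different kernel spaces. Under the one-vs-rest split, the $T$ task probabilities must also add up to one. We ask whether both requirements can hold. Suppose that $T\ge3$ and that the kernels act on separate blocks of covariates. We prove that each logit has at most two components taking infinitely many values, however large $T$ is and with no smoothness assumption. The bound is attained. Two such components are impossible for $T\le5$, but an explicit rational identity gives examples for every even $T\ge24$ and every $T\ge288$. With Gaussian and polynomial kernels, the model forces the label to be independent of the covariates. The main tool extends Sussmann's theorem on linear relations among sigmoids from affine arguments to arbitrary additive ones. It also determines which binary output codes admit additive logits, and it identifies finite mixtures of additive logistic models from a single binary response, given three active blocks.

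## 1 INTRODUCTION

Contrastive Language-Image Pretraining (CLIP) [2] learns an embedding by solving a multiclass problem in each batch. The paper *CLIP as Multi-Task Multi-Kernel Learning* [1] studies it in two steps. The multiclass problem is first replaced by binary tasks, either one-vs-rest or one-vs-one. The real-data experiments use one-vs-rest. The logit of task $t$ is then assumed to be

$$f_t^*=\sum_{m\in I_0}f_{mt}^*,\qquad f_{mt}^*\in\mathcal H_m,\qquad |I_0|=d, \tag{1.1}$$

where $\mathcal H_1,\dots,\mathcal H_M$ are reproducing kernel Hilbert spaces (RKHSs). Under (1.1), that paper gives a convergence rate for a penalized logistic estimator.

The two steps constrain each other. With $\sigma(z)=1/(1+e^{-z})$, one-vs-rest logits satisfy

$$\sum_{t=1}^T\sigma(f_t^*)=1. \tag{1.2}$$

For $T=2$ this only says that $f_2^*=-f_1^*$. For $T\ge3$ it is a nonlinear condition on a linear model. This leads to our question: *how many kernels can be active if the tasks really come from one multiclass problem?*

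Each new class brings new free functions, so one might expect the answer to grow with $T$. It does not. Our contributions are as follows.

- For kernels on separate blocks of covariates, no one-vs-rest logit has three components that take infinitely many values. For Gaussian and polynomial kernels, all the logits are constant. Both statements give lower bounds on the error of the MTMK estimator that hold at every sample size.

- Two components are possible. We construct multiclass problems in which every logit is $a_t(x)+b_t(y)$, with $a_t,b_t$ analytic and nonconstant. Our smallest example has 24 classes, and we prove that at least six are needed.

- We show that, in any linear relation among sigmoids of additive functions, the terms with three continuous components cancel for the trivial reason $\sigma(z)+\sigma(-z)=1$. This yields the results on output codes and mixtures.

### 1.1 RELATED LITERATURE

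Rates for sparse additive models and multiple kernel learning are developed in [3; 4; 5], and [1] considers the multi-task logistic version. None of these papers imposes (1.2). Among reductions from multiclass to binary learning [6], one-vs-rest is consistent when the scores are unrestricted [7], and its approximation power for halfspaces is studied in [8]. The closest work in motivation is that of Ma and Collins [9]. They show that binary noise contrastive estimation is consistent for self-normalized models and can fail otherwise. We ask whether the corresponding normalization (1.2) has any solutions in an infinite-dimensional model.

The closest mathematical result is Sussmann's theorem [10]: the constant function and sigmoids of nonconstant affine functions, distinct up to sign, are linearly independent. The idea of comparing complex poles, which we use, comes from [11; 12]. Vlačić and Bölcskei [13] settle identifiability for tanh networks of any depth. These works concern parametric functions that come with an analytic continuation. Our components are arbitrary functions.

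Sums of functions of additive arguments are also called shallow Kolmogorov–Arnold networks. Global identifiability is proved in [14] for analytic networks with $T$ hidden nodes and at least $2T+2$ inputs, under further conditions. The paper [15] includes results for two nodes with as few as three inputs. Both allow unknown outer functions. We fix the outer function to be $\sigma$, and then three inputs suffice for every width, without analyticity.

For mixtures of logistic regressions with a binary response, identifiability is known for linear logits [16; 17]. The nonparametric results of [18] rely on identifiability of the mixture at each covariate value, which fails for a Bernoulli response.

Finally, the difference between two and three variables has a classical analogue. The polynomial $f(x)+g(y)$ may factor, whereas $f(x)+g(y)+h(z)$ is irreducible for nonconstant $f,g,h$, by a theorem of Ehrenfeucht and Pełczyński (see [19]).

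### 1.2 NOTATION

We write $[T]=\{1,\dots,T\}$, $\delta_z$ for the point mass at $z$, and $\odot$ for the coordinatewise product. A random variable *takes more than $N$ values* if the support of its law has more than $N$ points. It is *atomless* if every value has probability zero. A *Nash* function is a real analytic semialgebraic function. Nash functions are algebraic.

## 2 ONE-VS-REST AS A FUNCTIONAL EQUATION

A *$T$-class problem* is a pair $(X,Y)$ with $X\sim\Pi$ and $p_t(X)=\mathbb P(Y=t\mid X)>0$ for all $t\in[T]$. Its one-vs-rest logits are $f_t^*=\log(p_t/(1-p_t))$. A family of measurable functions arises in this way exactly when it satisfies (1.2) almost surely. Rebalancing positive and negative samples adds a constant to each logit, which does not affect our conclusions.

The answer to our question depends on the dictionary, since one Sobolev kernel on all the covariates can represent any smooth logit. We treat two dictionaries.

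- In a *block dictionary*, $X=(X_1,\dots,X_M)$ and the functions in $\mathcal H_m$ depend only on $X_m$. A block may be one coordinate or a whole modality. This is the standard example for the incoherence conditions of multiple kernel learning. We call $f_t=\sum_mf_{mt}(X_m)$ *additive*, and we allow its *components* $f_{mt}$ to be arbitrary measurable functions.
- A *Gaussian–polynomial dictionary* consists of finitely many Gaussian and polynomial kernels on $\mathbb R^k$. This is the dictionary of the one-vs-rest experiments in [1]. All functions in these spaces extend to entire functions on $\mathbb C^k$ (see [22] for the Gaussian case).

The MTMK estimator $\widehat f$ of [1, (3.3)] minimizes a penalized logistic loss subject to $\sum_m\|f_{mt}\|_{\mathcal H_m}\le C$. We use only this constraint, with $C$ fixed, and the boundedness of the kernels on the covariate domain.

## 3 METHOD

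Our impossibility results for block dictionaries rest on a statement about arbitrary sets.

**Theorem 3.1** (Cancellation). For every $T$ there is an integer $N_0(T)$ with the following property. Let $A_1,\dots,A_M\subset\mathbb R^T$ be nonempty, let $w_1,\dots,w_T,\kappa\in\mathbb R$, and suppose that

$$\sum_{t=1}^Tw_t\,\sigma\Big(\sum_{m=1}^Ma_{mt}\Big)=\kappa\qquad\text{for all }a=(a_1,\dots,a_M)\in\prod_mA_m. \tag{3.1}$$

Then there are sets $E_{mt}\subset\mathbb R$, each of size at most $N_0(T)$, such that the following holds. For every $a\in\prod_mA_m$, the numbers $z_t=\sum_ma_{mt}$ satisfy

$$\sum_{t\in J}w_t(\delta_{z_t}-\delta_{-z_t})=0 \tag{3.2}$$

for some set $J\subset[T]$ that contains every $t$ with $a_{mt}\notin E_{mt}$ for at least three indices $m$.

The proof, in Section A, has two steps. After exponentiation, (3.1) is a polynomial identity, so each $A_m$ can be enlarged to a real algebraic set. Algebraic arcs in these sets supply the analytic continuation that the original functions lack. We then show that a term involving three blocks can share a polar hypersurface with another term only if their logits are affinely related. This reduces the problem to Sussmann's.

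With two blocks the second step fails, because polar curves can split and overlap. Our construction uses the four sides of a rectangle. Four classes have poles on pairs of adjacent sides, and the remaining classes cancel these poles one side at a time.

## 4 ASSUMPTIONS

The first assumption is in force for block dictionaries, and the second for Gaussian–polynomial dictionaries.

**Assumption 4.1** (Product Support). The law $\Pi$ has the same null sets as the product $\Pi_1\otimes\dots\otimes\Pi_M$ of its marginals.

The blocks may be dependent. For example, any positive density on a box is allowed.

**Assumption 4.2** (Interior). The support of $\Pi$ has nonempty interior in $\mathbb R^k$.

No spectral, sup-norm or incoherence assumption is needed.

## 5 MAIN RESULT

Put $N=N_0(T)+1$.

**Theorem 5.1.** Suppose that $T\ge3$ and that all the one-vs-rest logits of a $T$-class problem are additive.

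1. Each logit has at most two components that take more than $N$ values.
2. If $T\le5$, each logit has at most one such component.

Conversely, let $T\ge24$ be even, or let $T\ge288$. Then there is a $T$-class problem, with $X$ uniform on a square, in which every logit is $a_t(x)+b_t(y)$ with $a_t$ and $b_t$ analytic and nonconstant.

A nonconstant continuous function on a connected support takes infinitely many values. So if the components in (1.1) are of this kind, one-vs-rest forces $d\le2$. Under one-vs-one there is no such limit: an additive softmax model has additive pairwise logits for every $d$.

For the second dictionary, a short argument from Borel's theorem leaves no nontrivial solution.

**Theorem 5.2.** If $T\ge3$ and all the one-vs-rest logits extend to entire functions, then $Y$ is independent of $X$.

**Corollary 5.3.** Let $T\ge3$. Let $\Pi$ have a density on a cube that is bounded above and away from zero, and let the class probabilities be continuous and positive on the closed cube. Suppose that either

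- the dictionary has one block per coordinate, and some $p_t$ depends on at least three coordinates; or
- the dictionary is a fixed Gaussian–polynomial one, and some $p_t$ is nonconstant.

Then there is $c>0$ such that $\sum_t\|\widehat f_t-f_t^*\|_{L_2(\Pi)}^2\ge c$ for every sample and all tuning parameters.

This does not contradict the rate in [1], which is conditional on (1.1). It shows that the condition fails for these problems.

For block dictionaries there is also a bound that is uniform over the true problem. For a component $g$ on block $m$, define its *spread*

$$\gamma(g)=\mathbb E\min_{1\le i<j\le N+1}\big|g(X_m^{(i)})-g(X_m^{(j)})\big|,$$

where the $X_m^{(i)}$ are independent copies of $X_m$. The spread is positive exactly when $g$ takes more than $N$ values.

**Theorem 5.4.** Let $T\ge3$ and $\Pi\ge c_\Pi\,\Pi_1\otimes\dots\otimes\Pi_M$. For each $B>0$ there are $c,q>0$, depending only on $T$ and $B$, with the following property. Let $f_1,\dots,f_T$ be additive with $\sum_m\|f_{ms}\|_\infty\le B$ for all $s$. Then for every $T$-class problem, every $t$ and all distinct $m_1,m_2,m_3$,

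$$\sum_{s=1}^T\|f_s-f_s^*\|_{L_2(\Pi)}^2\ge c\,c_\Pi\prod_{j=1}^3\gamma(f_{m_jt})^q .$$

The dependence on $T$ cannot be removed. Take $T=L^3$ and

$$f_t=\beta+\sum_{m=1}^3\cos(x_m+2\pi t_m/L),\qquad t\in[L]^3,$$

with $\beta$ chosen so that (1.2) holds at $x=0$. By symmetry, (1.2) then holds on the grid $(2\pi\mathbb Z/L)^3$, so $N\ge L/2$. Off the grid it holds up to $O(e^{-L})$, because the sum is a trapezoidal rule for a periodic function that is bounded and analytic on $|\mathrm{Im}\,x_m|\le1$ for large $L$. Thus (1.2) has very accurate approximate solutions with three continuous components, although it has no exact ones.

We next consider other reductions. A *binary code* is a list $S_1,\dots,S_L$ of nonempty proper subsets of $[T]$. Task $l$ has the logit $f_l$ of $\mathbb P(Y\in S_l\mid X)$. Call the code *realizable* if there is a $T$-class problem in which every $f_l$ is additive with at least three atomless components, and $\mathbb P(|f_l|=|f_{l'}|)=0$ for $l\ne l'$.

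**Corollary 5.5.** A binary code is realizable if and only if $\mathbf 1,\mathbf 1_{S_1},\dots,\mathbf 1_{S_L}$ are linearly independent in $\mathbb R^T$.

The same rigidity is useful when samples from several binary tasks are pooled and their task labels are lost.

**Corollary 5.6.** Let $f_1,\dots,f_T$ be additive, each with at least three atomless components, and suppose that $\mathbb P(f_s=-f_t)=0$ for all $s,t$. Let $g_1,\dots,g_{T'}$ be any additive functions, and let $w,w'$ be probability vectors. If $\sum_tw_t\sigma(f_t)=\sum_sw'_s\sigma(g_s)$ almost surely, then

$$\sum_tw_t\delta_{f_t(X)}=\sum_sw_s'\delta_{g_s(X)}\quad\text{almost surely.}$$

With two atomless components in place of three, this fails already for $T=T'=2$.

So the law of one binary response determines the mixing distribution at almost every covariate value, with no bound on the number of tasks. Some condition on reflections is necessary, because $\sigma(f)+\sigma(-f)=1$ for every $f$.

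## 6 NUMERICAL EXAMPLE

We describe the 24-class problem. In the construction of Section B.3, take $\alpha=5/4$, $\beta=11/5$ and $(r_1,r_2,r_3,r_4)=(2,8,2,8)$, and divide the mass of each side equally among its classes. Table 1 gives the resulting probabilities at the center of the square.

Table 1: Class probabilities at the origin for $T=24$.

| Poles | Classes | Probability of each | Total |
|---|---|---|---|
| Two adjacent sides | 4 | 0.10550 | 0.4220 |
| Side 1 or side 3 | 4 | 0.12710 | 0.5084 |
| Side 2 or side 4 | 16 | 0.00435 | 0.0696 |

## 7 CONCLUSION

With three or more classes, an additive one-vs-rest model has room for at most two continuous components per logit. The maximum is one for $3\le T\le5$, and it is two for even $T\ge24$ and all $T\ge288$. For the finitely many remaining $T$ we have not decided between one and two. Our lower bounds concern estimation of the logits, which is the loss studied in [1], and make no claim about classification accuracy. A well-specified theory with many active blocks needs a different reduction, such as one-vs-one or a linearly independent code.

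## A PROOF OF THEOREM 3.1

We use three facts from real algebraic geometry.

- A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic [20, §2.2].
- In a semialgebraic family of sets, the finite members have bounded size [20, §2.3].
- (Nash curve selection [20, Prop. 8.1.13].) If $b$ lies in the closure of a semialgebraic set $B'$, there is a Nash map on $(-1,1)$ that sends $0$ to $b$ and $(0,1)$ into $B'$.

**Lemma A.1.** Under (3.1), there are sets $E_{mt}\subset\mathbb R$ of size at most $N_0(T)$ with the following property. For every $a\in\prod_mA_m$ there are positive Nash functions $u_{mt}$ on an interval around $0$ such that $u_{mt}(0)=e^{a_{mt}}$, the function $u_{mt}$ is nonconstant whenever $a_{mt}\notin E_{mt}$, and

$$\sum_tw_tp_t=\kappa,\qquad\text{where}\quad p_t=\frac{u_t}{1+u_t},\quad u_t=\prod_mu_{mt}(x_m). \tag{A.1}$$

*Proof of Lemma A.1.* The polynomial

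$$\Phi(v)=\sum_tw_tv_t\prod_{s\ne t}(1+v_s)-\kappa\prod_s(1+v_s)$$

is multi-affine, that is, of degree at most one in each variable. With $B_m=\exp(A_m)$, condition (3.1) says that $\Phi(b_1\odot\dots\odot b_M)=0$ on $\prod_mB_m$.

For $m=1,\dots,M$ in turn, replace $B_m$ by the set of all $b_m\in(0,\infty)^T$ for which this equation holds whenever the other $b_j$ lie in their current sets. Each step enlarges $B_m$ and preserves the equation. At the end, $B_m$ is the zero set in $(0,\infty)^T$ of a family of multi-affine polynomials. Such polynomials form a space of dimension $2^T$, so $2^T$ of them suffice. Hence all the $B_m$ belong to one semialgebraic family that depends only on $T$.

Let $F_{mt}$ be the set of $c$ for which $\{v\in B_m:v_t=c\}$ has nonempty interior relative to $B_m$. These interiors are disjoint, so $F_{mt}$ is countable. It is first-order definable from the coefficients of the $2^T$ polynomials. It is therefore finite, of size at most some $N_0(T)$. Put $E_{mt}=\log F_{mt}$.

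Fix $a$ and $m$, and let $b=\exp(a_m)$. If $b_t\notin F_{mt}$, then $\{v\in B_m:v_t\ne b_t\}$ is open and dense in $B_m$. The intersection $B'$ of these finitely many sets is dense, so $b$ lies in its closure. Let $(u_{mt})_t$ be the curve given by Nash curve selection. The required coordinates are nonconstant. The polynomials defining $B_m$ vanish along the whole curve by analyticity, so the curve lies in $B_m$ near $0$. This gives (A.1). □

We now continue these functions analytically. The field $\mathbb C(x_m,u_{m1},\dots,u_{mT})$ is a finite extension of $\mathbb C(x_m)$. It is the field of meromorphic functions on a compact connected Riemann surface $\Sigma_m$, which contains a disc around $x_m=0$ as a chart. By the identity theorem, (A.1) holds on the projective manifold $\Sigma=\prod_m\Sigma_m$.

By a *pole* we mean an irreducible component of a polar divisor. A meromorphic function on $\Sigma$ with no pole is constant. An irreducible hypersurface $Z$ is a pole of $p_t$ exactly when $u_t$ restricts to $-1$ on $Z$. Write $I_t=\{m:u_{mt}\text{ is nonconstant}\}$.

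**Lemma A.2.** Let $Z$ be a pole of $p_t$.

1. If $j\in I_t$, then $Z$ projects onto $\prod_{m\ne j}\Sigma_m$.
2. If $|I_t|\ge3$ and $Z$ is also a pole of $p_s$, then $\log u_s=\rho\log u_t+\beta$ for real $x$ near $0$, with real constants $\rho\ne0$ and $\beta$.

*Proof of Lemma A.2.* (1) The image of $Z$ is closed and irreducible. If it is a proper subvariety $Z'$, then $Z=\Sigma_j\times Z'$ by dimension. On $Z$, the function $\prod_{m\ne j}u_{mt}$ equals $-1/u_{jt}$. The former does not depend on the $j$th coordinate and the latter does, which is a contradiction.

(2) For any $m\ne m'$ there is $j\in I_t\setminus\{m,m'\}$, so $Z$ projects onto $\Sigma_m\times\Sigma_{m'}$. In particular, at a general point of $Z$ the $x_m$ are local coordinates, $Z$ is smooth, and all factors of $u_s$ and $u_t$ are finite and nonzero.

Put $g_{mt}=u_{mt}'/u_{mt}$. Both $u_s$ and $u_t$ are constant on $Z$. Thus $\sum_mg_{ms}\,dx_m$ and $\sum_mg_{mt}\,dx_m$ annihilate the same tangent hyperplane, and

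$$g_{ms}\,g_{m't}=g_{m's}\,g_{mt}\quad\text{on }Z.$$

This equation involves only the coordinates $m$ and $m'$, so it holds on all of $\Sigma_m\times\Sigma_{m'}$.

Fix $m'\in I_t$ and put $\rho=g_{m's}/g_{m't}$, a function on $\Sigma_{m'}$. Then $g_{ms}=\rho g_{mt}$ for all $m$. Taking $m\in I_t\setminus\{m'\}$ shows that $\rho$ is constant. It is real because the functions are real near $0$. It is nonzero because $p_s$ has a pole and so is nonconstant. Integration gives the claim. □

*Proof of Theorem 3.1.* Fix $a$, take the functions of Lemma A.1, and put $J=\{t:|I_t|\ge3\}$. This set contains the required indices. Partition $J$ by the affine relation in Lemma A.2(2), and note that $I_s=I_t$ whenever $s$ and $t$ are so related.

Let $K$ be one class. By Lemma A.2, a term in $K$ shares no pole with a term outside $K$. Therefore

$$\sum_{s\in K}w_sp_s=\kappa-\sum_{s\notin K}w_sp_s$$

has no pole and is constant.

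Fix $t\in K$ and write $\log u_s=\rho_sz+\beta_s$, where $z=\log u_t$ ranges over an interval. Then $\sum_{s\in K}w_s\tanh((\rho_sz+\beta_s)/2)$ is constant on that interval, and hence on $\mathbb C$.

We finish with the pole proof of Sussmann's theorem. Change the sign of $(w_s,\rho_s,\beta_s)$ where necessary so that all $\rho_s>0$, and merge terms with equal $(\rho_s,\beta_s)$. Neither operation changes the sum, or the measure $\sum_{s\in K}w_s(\delta_{\rho_sz+\beta_s}-\delta_{-\rho_sz-\beta_s})$.

Suppose that some merged weight is nonzero. Among the terms with nonzero weight, take one, $(\rho,\beta)$, with $\rho$ largest. It has a pole at $z_0=(i\pi-\beta)/\rho$. A term with $0<\rho'\le\rho$ has a pole there only if $\rho'z_0+\beta'\in i\pi(2\mathbb Z+1)$, which forces $(\rho',\beta')=(\rho,\beta)$. So this pole is not cancelled, a contradiction.

All merged weights therefore vanish, and so does the measure. Evaluating at $x=0$ and summing over the classes gives (3.2). □

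## B PROOF OF MAIN RESULT

Suppose that additive functions satisfy $\sum_tw_t\sigma(f_t)=\kappa$ almost surely. Let $A_m$ be the support of the law of $(f_{mt}(X_m))_{t\in[T]}$. By Assumption 4.1 and continuity of $\sigma$, (3.1) holds on all of $\prod_mA_m$. If $f_{mt}$ takes more than $N$ values, then the $t$th coordinate takes more than $N$ values on $A_m$. We use this passage to sets here and in Section E.

### B.1 THREE COMPONENTS

Let (3.1) hold with all $w_t=1$, $\kappa=1$ and $T\ge3$. Suppose that the $t$th coordinate takes more than $N=N_0+1$ values on three of the sets $A_m$. On each of them it takes at least two values outside $E_{mt}$. We can therefore choose $a$ with $a_{mt}\notin E_{mt}$ for these three $m$ and with $z_t\ne0$.

By (3.2), $z_s=-z_t$ for some $s$, and necessarily $s\ne t$. Then $\sigma(z_s)+\sigma(z_t)=1$, so the other $T-2$ positive terms sum to zero. This contradiction proves Theorem 5.1(1). □

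### B.2 TWO COMPONENTS AND AT MOST FIVE CLASSES

A *relation of length $n$* is an identity

$$\sum_{t=1}^np_t=\kappa,\qquad p_t=\frac{u_t}{1+u_t},\qquad u_t=a_t(x)b_t(y),$$

where $\kappa\in\mathbb C$ and $a_t,b_t$ are nonconstant meromorphic functions on compact connected Riemann surfaces $\Sigma_1,\Sigma_2$. It is *balanced* if $\kappa=n/2$. The empty relation is balanced.

**Lemma B.1.** Every relation of length at most five is balanced.

*Proof of Lemma B.1.* Take an unbalanced relation of minimal length $n$. It has no pair $s\ne t$ with $u_su_t=1$, since such a pair sums to one and could be removed.

Let $Z$ be a pole of $p_1$, and let $K=\{t:u_t=-1\text{ on }Z\}$. As in Lemma A.2(1), $Z$ projects onto both factors. Taking residues in $x$ and in $y$ at general points of $Z$ gives, in local coordinates,

$$\sum_{t\in K}\frac{a_t}{a_t'}=0,\qquad\sum_{t\in K}\frac{b_t}{b_t'}=0.$$

So $|K|\ne1$. If $K=\{s,t\}$, then $a_sa_t$ and $b_sb_t$ are constant, and evaluation on $Z$ gives $u_su_t=1$. Hence $|K|\ge3$.

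Pull all the $a_t$ and $b_t$ back to the normalization $\widetilde Z$ of $Z$, where they remain nonconstant. On $\widetilde Z\times\widetilde Z$, add the relation with products $a_t(z)b_t(z')$ to the relation with products $b_t(z)a_t(z')$. For $t\in K$, these two products multiply to $u_t(z)u_t(z')=1$, so the corresponding terms sum to one.

Removing these terms leaves a relation of length $2(n-|K|)$ with constant $2\kappa-|K|\ne n-|K|$. It is unbalanced, so $2(n-|K|)\ge n$ by minimality. Thus $n\ge2|K|\ge6$. □

*Proof of Theorem 5.1(2).* Suppose that two components of one logit take more than $N$ values, say on blocks 1 and 2. Fix a point in every other $A_m$ and absorb these points into $A_2$ by translation. Lemma A.1 gives (A.1) with $M=2$, all $w_t=1$ and $\kappa=1$, and with $K=\{t:I_t=\{1,2\}\}$ nonempty.

The terms outside $K$ depend on at most one variable, so their poles are fibers of the two projections. By Lemma A.2(1), the poles of terms in $K$ are not fibers. Hence $\sum_{t\in K}p_t$ is constant, and Lemma B.1 shows that it equals $|K|/2$.

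For real $x$ near $0$, all $T\ge3$ terms are positive and sum to one. This excludes $|K|\ge2$. If $|K|=1$, the term in $K$ would be constant, which is false. □

### B.3 THE CONSTRUCTION

Call a function *separable* if, near the origin, it equals $\sigma(a(x)+b(y))$ with $a,b$ analytic and nonconstant. We need $T$ separable functions that sum to one. Restricting them to a small square then gives the required problem.

**Lemma B.2.** Let $r\ge2$ and $\Xi<0$, and let $\rho_1,\dots,\rho_r>0$ have sum $\nu<1$. Then

$$\nu+\frac{\Xi(x+y)+(2\Xi+2\nu-r)xy}{1+x+y} \tag{B.1}$$

is a sum of $r$ separable functions whose values at the origin are $\rho_1,\dots,\rho_r$.

*Proof of Lemma B.2.* Let $0<\rho<1$, $\bar\rho=1-\rho$ and $\xi\eta=-\rho\bar\rho$. Expanding the products shows that

$$p=\rho+\frac{\xi x+\eta y+(\xi+\eta+2\rho-1)xy}{1+x+y}$$

satisfies

$$p=\frac{(\rho+(\rho+\xi)x)(\rho+(\rho+\eta)y)}{\rho(1+x+y)},\qquad 1-p=\frac{(\bar\rho+(\bar\rho-\xi)x)(\bar\rho+(\bar\rho-\eta)y)}{\bar\rho(1+x+y)}.$$

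So $p/(1-p)$ is a function of $x$ times a function of $y$. Both factors are nonconstant because $\xi,\eta\ne0$, and $p$ is separable.

It remains to find $\xi_j,\eta_j$ with $\xi_j\eta_j=-v_j$, where $v_j=\rho_j(1-\rho_j)$, and with $\sum_j\xi_j=\sum_j\eta_j=\Xi$. For $s<0$ put

$$\xi_1=s,\quad\eta_1=-\frac{v_1}{s},\qquad\eta_j=\frac{\Xi+v_1/s}{r-1}<0,\quad\xi_j=-\frac{v_j}{\eta_j}\quad(j\ge2).$$

Then $\sum_j\eta_j=\Xi$, and

$$\sum_j\xi_j=s-\frac{(r-1)\sum_{j\ge2}v_j}{\Xi+v_1/s}.$$

This is continuous in $s<0$. It tends to $-\infty$ as $s\to-\infty$ and to $0$ as $s\uparrow0$, so it takes the value $\Xi$. □

*Proof of the converse in Theorem 5.1.*

**(The identity)** Put $H=T/2-1$. For $0<\tau\le1$, define $\alpha,\beta>0$ by $4\alpha\beta=H$ and $\beta-\alpha=\tau$. As $\tau$ increases, $\alpha$ decreases and $\beta$ increases. Hence $2\alpha\ge\sqrt{T/2}-1$, which gives $\alpha^2>3/2$ for $T\ge24$. With indices modulo 4, let

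$$\ell_1=\alpha+x+y,\quad\ell_2=\beta+x-y,\quad\ell_3=\alpha-x-y,\quad\ell_4=\beta-x+y,$$

$$P_i=\frac{(\ell_i+\ell_{i+1})^2\big(1-(\ell_i-\ell_{i+1})^2\big)}{4\ell_i\ell_{i+1}},\qquad Q_i=\sum_{j=i\pm1}\frac{\ell_j(\ell_j^2-1-3\ell_i^2)}{4\ell_i}.$$

For all nonzero $u,v$,

$$\frac{(u+v)^2(1-(u-v)^2)}{4uv}+\frac{v(v^2-1-3u^2)}{4u}+\frac{u(u^2-1-3v^2)}{4v}=\frac12-uv.$$

Summing over the four pairs $(u,v)=(\ell_i,\ell_{i+1})$ gives

$$\sum_iP_i+\sum_iQ_i=2-(\ell_1+\ell_3)(\ell_2+\ell_4)=2-H. \tag{B.2}$$

Thus, for any integers with $r_1+r_2+r_3+r_4=T-4$,

$$\sum_iP_i+\sum_i\Big(Q_i+\frac{r_i}2\Big)=1. \tag{B.3}$$

**(The terms $P_i$)** Let $\tau<1$. One of $S=\ell_i+\ell_{i+1}$ and $D=\ell_i-\ell_{i+1}$ is a nonconstant function of $x$ alone, and the other of $y$ alone. At the origin, $0<|D|=\tau<1<S$. Since $4\ell_i\ell_{i+1}=S^2-D^2$,

$$\frac{P_i}{1-P_i}=\frac{S^2}{S^2-1}\cdot\frac{1-D^2}{D^2}.$$

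So each $P_i$ is separable. Its value at the origin is $P_0=(1+\tau^2/H)(1-\tau^2)$.

**(The terms $Q_i$)** Put $h_i=-2Q_i(0,0)$. Direct expansion gives

$$Q_1(\alpha x,\alpha y)=\frac{-h_1/2-3\alpha\beta(x+y)-6\alpha\beta xy}{1+x+y},\qquad h_1=\frac{\beta(3\alpha^2+1-\beta^2)}{\alpha}.$$

Hence $Q_1(\alpha x,\alpha y)+r_1/2$ has the form (B.1), with

$$r=r_1,\qquad\nu=\frac{r_1-h_1}2,\qquad\Xi=-\frac{\beta(3\alpha^2+\beta^2-1)}{2\alpha}<0.$$

The other $Q_i$ are obtained from $Q_1$ by changing signs of the variables and, for even $i$, exchanging $\alpha$ and $\beta$.

Suppose that $r_i\ge2$ and $r_i>h_i$ for all $i$. Then all eight terms in (B.3) are positive at the origin, so each is less than one there. Lemma B.2 splits $Q_i+r_i/2$ into $r_i$ separable functions. Together with the $P_i$, this gives exactly $T$ of them.

**(Choice of the integers)** We have

$$h_1=h_3=\frac{3H}4-\frac{4\beta^2(\beta^2-1)}H,\qquad h_2=h_4=\frac{3H}4-\frac{4\alpha^2(\alpha^2-1)}H,$$

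and (B.2) gives $h_1+h_2=T/2-3+4P_0$. As functions of $\tau$, $h_1$ is strictly decreasing and $h_2$ is strictly increasing. At $\tau=1$ we have $P_0=0$ and $h_1=2\alpha^2-2>1$. Also $h_2>h_1$. So $r_i>h_i$ already implies $r_i\ge2$.

It suffices to find $\tau\in(0,1]$ and integers with sum $T-4$ such that $r_2=r_4=\lceil h_2\rceil$ and $r_1,r_3>h_1$. A small decrease of $\tau$ then gives $\tau<1$ and $r_i>h_i$ for all $i$.

If $T$ is even, take $\tau=1$ and $r_1=r_3=T/2-2-r_2$. Then $r_1-h_1=1-(r_2-h_2)>0$.

If $T>288$ is odd, take $r_1=(T-5)/2-r_2$ and $r_3=r_1+1$. Then

$$r_1-h_1=\tfrac12-(\lceil h_2\rceil-h_2)-4P_0.$$

If this is positive at $\tau=1$, we are done. Otherwise $h_2(1)$ exceeds an integer by at most $1/2$. Since $\beta\le\alpha+1$ and $2\alpha\ge11$,

$$\frac{dh_2}{d\tau}=\frac{\alpha(4\alpha^2-2)}{\beta(\alpha+\beta)}\ge2\alpha-3\ge8.$$

So $h_2$ is an integer at some $\tau\in[15/16,1]$. There $P_0\le(1+1/H)\cdot31/256<1/8$, and again $r_1>h_1$. □

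## C PROOF OF THEOREM 5.2

We use Borel's theorem [21, Ch. VII]: if $g_1,\dots,g_n$ are entire functions of one variable and no difference $g_i-g_j$ with $i\ne j$ is constant, then $e^{g_1},\dots,e^{g_n}$ are linearly independent over $\mathbb C$.

Put $f_S=\sum_{t\in S}f_t^*$. Multiplying (1.2) by $\prod_t(1+e^{f_t^*})$ gives $\sum_S|S|e^{f_S}=\sum_Se^{f_S}$, where $S$ ranges over the subsets of $[T]$. Equivalently,

$$\sum_{|S|\ge2}(|S|-1)e^{f_S}=1.$$

By Assumption 4.2, this holds on $\mathbb C^k$.

Restrict it to the complexification of a real line, and group the sets $S$ for which the $f_S$ differ by constants. These constants are real, so each group contributes a positive multiple of one exponential. By Borel's theorem, only the group of constant functions can occur. Thus $f_s^*+f_t^*$ is constant on the line for all $s\ne t$. Since $T\ge3$, every $f_t^*$ is constant on the line. The line was arbitrary, so all class probabilities are constant. □

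## D PROOF OF COROLLARY 5.3 AND THEOREM 5.4

*Proof of Corollary 5.3.* The $L_2(\Pi)$ norm is equivalent to the Lebesgue norm. It suffices to find a closed set that contains every $\widehat f$ but not $f^*$.

In the first case, the additive functions form a closed subspace of $L_2$. The orthogonal projection onto it is obtained by integrating out coordinates, so a continuous member has continuous components. If every $f_t^*$ belonged to this subspace, one logit would have three nonconstant continuous components. This contradicts Theorem 5.1(1).

In the second case, the constraint set is weakly compact in the direct sum of the RKHSs. Its image in $L_2(\Pi)^T$ is therefore closed. The image consists of entire functions, so it excludes $f^*$ by Theorem 5.2. □

*Proof of Theorem 5.4.* We use the Łojasiewicz inequality [20, Cor. 2.6.7]. If $F,G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G$ vanishes wherever $F$ does, then $|G|^q\le C|F|$ for some $C$ and some integer $q\ge1$.

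For $a^i,b^i,c^i\in[-B,B]^T$, $i\in[N+1]$, put

$$F=\sum_{i,j,k}\Big(\sum_s\sigma(a_s^i+b_s^j+c_s^k)-1\Big)^2,\qquad G=\prod_{v\in\{a,b,c\}}\min_{i<j}\big|e^{v_t^i}-e^{v_t^j}\big|.$$

Both are continuous and semialgebraic in the exponentials of the coordinates. Section B.1, applied to three finite sets, shows that $F=0$ implies $G=0$. Hence $G^q\le CF$, with $q$ and $C$ depending only on $T$ and $B$.

Draw $N+1$ copies of each of $X_{m_1},X_{m_2},X_{m_3}$ and one copy of every other block, all independently. Let $a^i,b^i,c^i$ be the vectors of components at the copies of the three blocks, with the contribution of the other blocks added to every $c^i$. Then

$$\mathbb EF\le\frac{(N+1)^3}{c_\Pi}\Big\|\sum_s\sigma(f_s)-1\Big\|_{L_2(\Pi)}^2.$$

Jensen's inequality, independence, and the bound $|e^u-e^v|\ge e^{-B}|u-v|$ on $[-B,B]$ give

$$\mathbb EG^q\ge\Big(e^{-3B}\prod_{j=1}^3\gamma(f_{m_jt})\Big)^q.$$

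Finally, (1.2) implies $(\sum_s\sigma(f_s)-1)^2\le\frac T{16}\sum_s(f_s-f_s^*)^2$, since $\sigma$ is $\frac14$-Lipschitz. Combining these inequalities proves the theorem. □

## E PROOF OF COROLLARIES 5.5 AND 5.6

An atomless component avoids the finite set $E_{mt}$ almost surely. Thus, almost surely, the set $J$ of Theorem 3.1 contains every term with three atomless components.

*Proof of Corollary 5.5.* Suppose that the code is realizable and $\sum_lw_l\mathbf 1_{S_l}=\kappa\mathbf 1$. Then $\sum_lw_l\sigma(f_l)=\kappa$, so almost surely

$$\sum_lw_l\big(\delta_{f_l(X)}-\delta_{-f_l(X)}\big)=0.$$

Under the product measure, $f_l$ is a sum of independent terms, one of which is atomless. So $f_l(X)\ne0$ almost surely, and the $2L$ points $\pm f_l(X)$ are distinct. Hence $w=0$ and $\kappa=0$.

Conversely, suppose that the vectors are independent. The linear map $p\mapsto\big(\sum_tp_t,(\sum_{t\in S_l}p_t)_l\big)$ is onto. It therefore has an affine right inverse that sends $(1,(|S_l|/T)_l)$ to the uniform distribution. Let $X$ be uniform on $[0,1]^3$, and put

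$$f_l=\sigma^{-1}(|S_l|/T)+\varepsilon l(x_1+x_2+x_3).$$

For small $\varepsilon>0$, the right inverse sends $(1,(\sigma(f_l))_l)$ to a positive probability vector. The resulting problem realizes the code. □

*Proof of Corollary 5.6.* Apply Theorem 3.1 to the $T+T'$ terms, with weights $w_t$ and $-w_s'$. Put $\mu=\sum_tw_t\delta_{f_t(X)}$, and let $\mu'$ be the part of $\sum_sw_s'\delta_{g_s(X)}$ indexed by $J$. Writing $\check\mu$ for the reflection of $\mu$ about zero, (3.2) reads

$$\mu+\check\mu'=\mu'+\check\mu.$$

Almost surely $\mu$ and $\check\mu$ have disjoint supports. Hence $\mu\le\mu'\le\sum_sw_s'\delta_{g_s(X)}$. The two outer measures have mass one, so they are equal.

For two components, apply Lemma B.2 with $r=2$, $\Xi=-1$ and $\nu=1/2$. Take first $(\rho_1,\rho_2)=(1/8,3/8)$ and then $(\rho_1,\rho_2)=(1/6,1/3)$. On a small square this gives two equal-weight mixtures with the same response probability and different mixing distributions. All the logits are negative there, so the reflection condition holds. All the components are analytic and nonconstant, hence atomless under the uniform law. □
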